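\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\vp}{\varphi}

\title{On admissible minimax estimation of the larger of two normal means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the larger of two normal means under squared error loss, when the observations are independent with a known common variance and the ordering of the means is unknown. The larger observation is a minimax but inadmissible estimator. We give a generalized Bayes estimator in closed form which is admissible, is minimax, and has strictly smaller risk than the larger observation at every parameter value. The dominance is reduced, with explicit error bounds, to a short table of numerical values. We also prove that the larger observation is the only minimax estimator that is nondecreasing in each observation. Hence an estimator can have any two of the properties monotone, minimax and admissible, but not all three. For log-concave location families with unbounded support and convex losses with unique best constants, we show that a known sufficient condition for a Stein-type improvement is necessary and sufficient for the existence of a monotone equivariant improvement.
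\end{abstract}

\section{Introduction}

The decision-theoretic study of the larger of two location parameters with unknown ordering goes back to Blumenthal and Cohen (1968a, 1968b). In the normal model with squared error loss they examined two main candidates. The larger observation is minimax but inadmissible. The posterior mean under the uniform prior is admissible but not minimax. Further estimators were proposed by Dhariyal, Dudewicz and Blumenthal (1982). The same normal problem arises as a local limit when a maximum of treatment effects or of bounds is estimated (Hirano and Porter, 2012; Song, 2014). Estimation of a largest mean is also a basic step in reinforcement learning (Nguyen, Barrett and Jun, 2024).

Garg, Patra and Misra (2023) treated general location families and general losses. They improved on the natural estimator by a Stein-type truncation, provided that the truncation is active with positive probability. For normal populations under squared or absolute error it is never active, and their method returns the larger observation unchanged.

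Complete class theory guarantees that some admissible estimator dominates the larger observation, but it does not identify one. We know of no explicit estimator in the literature that is both admissible and minimax for this problem, even without the requirement of dominance. The closest work concerns other estimators that are not smooth. Shao and Strawderman (1994, 1996) obtained explicit improvements on the positive-part James--Stein estimator and on the maximum likelihood estimator of a nonnegative normal mean. They did so by adding oscillating perturbations, and did not prove the resulting estimators admissible. The correction obtained below also oscillates, but it is generated by a prior.

Throughout, $\vp$ and $\Phi$ are the standard normal density and distribution function, $x_+=\max\{x,0\}$, and $\varepsilon_t$ is the unit mass at $t$. Let $X_1,X_2$ be independent with $X_i\sim N(\theta_i,\sigma^2)$, where $\sigma$ is known and $\bt=(\theta_1,\theta_2)\in\R^2$. Write $X_{(1)}\le X_{(2)}$ and $\theta_{(1)}\le\theta_{(2)}$ for the ordered values, $\bar X$ for the mean of the observations, and $U=X_{(2)}-X_{(1)}$. The risk of an estimator $\delta$ is $R(\bt,\delta)=E_{\bt}(\delta-\theta_{(2)})^2$. Since the loss is convex, randomized estimators need not be considered.

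Fix the constants
\[
w_0=2.245,\qquad w_1=1.41,\qquad a=1.9,\qquad b=2.55,
\]
and define
\begin{align*}
m(y)&=w_0\vp(y)+w_1[\vp(y-a)+\vp(y+a)]+\Phi(y-b)+\Phi(-y-b),\\
N(y)&=w_1a[\vp(y-a)+\vp(y+a)]+\vp(y-b)+\vp(y+b)+y[\Phi(y-b)-\Phi(-y-b)].
\end{align*}
Our main result (Theorem \ref{main}) is that
\begin{equation}\label{est}
\delta^*(X_1,X_2)=\bar X+\frac{\sigma}{\sqrt2}\;d\!\left(\frac{U}{\sigma\sqrt2}\right),
\qquad d(y)=\frac{N(y)}{m(y)},
\end{equation}
is admissible among all estimators, is minimax, and has strictly smaller risk than $X_{(2)}$ at every $\bt$. The constants were found by numerical trial, and the proof does not depend on how they were found.

We also explain why truncation cannot succeed here. Call an estimator \emph{monotone} if it is nondecreasing in each observation. In the above model $X_{(2)}$ is the only monotone minimax estimator, so every improvement on it must be non-monotone. There is a known parallel in testing. The min test is best among monotone tests (Laska and Meisner, 1989), although non-monotone tests can be uniformly more powerful (Berger, 1989).

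Section \ref{sec2} proves the main result. Section \ref{sec3} deals with monotone estimators, first for $k$ normal populations and then for two log-concave location families under a convex loss. Section \ref{sec4} contains applications and a numerical comparison of risks, and Section \ref{sec5} concludes.

\section{An admissible improvement on the natural estimator}\label{sec2}

By scaling we take $\sigma=1$ in the proofs. Put
\[
S=\frac{X_1+X_2}{\sqrt2},\quad Y=\frac{X_2-X_1}{\sqrt2},\quad
\xi=\frac{\theta_1+\theta_2}{\sqrt2},\quad \mu=\frac{\theta_2-\theta_1}{\sqrt2}.
\]
Then $S\sim N(\xi,1)$ and $Y\sim N(\mu,1)$ are independent. The function $d$ is even, and
\[
\theta_{(2)}=\frac{\xi+|\mu|}{\sqrt2},\qquad X_{(2)}=\frac{S+|Y|}{\sqrt2},\qquad
\delta^*=\frac{S+d(Y)}{\sqrt2}.
\]
Consider the measure
\begin{equation}\label{prior}
\Pi=w_0\varepsilon_0+w_1(\varepsilon_a+\varepsilon_{-a})+1_{\{|t|>b\}}\,dt .
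\end{equation}
Direct integration gives $m(y)=\int\vp(y-t)\Pi(dt)$ and $N(y)=\int|t|\vp(y-t)\Pi(dt)$. Thus $\delta^*$ is the posterior mean of $\theta_{(2)}$ under the prior $d\xi\,\Pi(d\mu)$.

\subsection{The risk difference}

By symmetry we may assume $\mu\ge0$ when comparing risks. From $(|Y|-\mu)^2=(Y-\mu)^2-4\mu(-Y)_+$ we obtain
\begin{equation}\label{natrisk}
R(\bt,X_{(2)})=1-2\mu[\vp(\mu)-\mu\Phi(-\mu)]\le1,
\end{equation}
with equality at $\mu=0$. Let
\[
h(y)=d(y)-y,\qquad K_\mu(y)=\vp(y-\mu)+\vp(y+\mu),
\]
and
\begin{equation}\label{F}
F_\mu(y)=\{(y-\mu)^2-(d(y)-\mu)^2\}K_\mu(y)=h(y)\{2(\mu-y)-h(y)\}K_\mu(y).
\end{equation}
Since $K_\mu$ is the density of $|Y|$ on $[0,\infty)$,
\begin{equation}\label{diff}
R(\bt,X_{(2)})-R(\bt,\delta^*)=\tfrac12\Delta(\mu),\qquad
\Delta(\mu)=\int_0^\infty F_\mu(y)\,dy .
\end{equation}
We have $h=G/m$, where $G(y)=N(y)-ym(y)$ can be written as
\begin{align}
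G(y)&=\vp(y-b)-w_1(y-a)\vp(y-a)-w_0y\vp(y)+r(y),\label{G}\\
r(y)&=w_1(a-y)\vp(y+a)+\int_b^\infty(t-y)\vp(y+t)\,dt.\nonumber
\end{align}
The functions $m$, $N$ and $G$ extend to entire functions. The first two lemmas bound $h$ in the complex plane and on the real line.

\begin{lemma}\label{strip}
We have $0.74\le m\le1.26$ on $\R$ and $|h|\le3$ on $[0,\infty)$. The function $m$ has no zero in the strip $|\operatorname{Im}z|\le1$, and $|h(z)|\le19$ at the points of this strip with $\operatorname{Re}z\ge0$.
\end{lemma}

\begin{pf}
Let $z=x+iv$ with $|v|\le1$, so that $|\vp(z)|=e^{v^2/2}\vp(x)$. Define
\[
V(t)=w_1(a-|t|)_+-\tfrac12(b-|t|)_+^2 .
\]
Since $w_0+2w_1-2b=-0.035$, we have $\Pi-dt=V''-0.035\,\varepsilon_0$ in the sense of distributions. Therefore
\[
m(z)-1=\int V(t)\vp''(z-t)\,dt-0.035\,\vp(z).
\]
On $[0,a]$ we have $V(t)=\frac12\{0.1551-(t-1.14)^2\}$, and $V\le0$ on $[a,\infty)$. Hence
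\[
\int|V|=-\int V+2\int V_+=\frac{b^3}{3}-w_1a^2+\frac83(0.1551)^{3/2}<0.6 .
\]
Moreover $|z^2-1|^2\le(1+v^2)^2+x^4\le(1+v^2)^2e^{x^2}$, which gives $|\vp''(z)|\le(1+v^2)e^{v^2/2}\vp(0)$. It follows that
\[
|m(z)-1|\le(0.635+0.6v^2)e^{v^2/2}\vp(0).
\]
The right side is below $0.26$ for $v=0$, and below $0.813$ for $|v|\le1$.

Now let $x\ge0$. Then $|t-z|\le|t+z|$ for $t\ge0$. For real $s$ we also have $|(s+iv)\vp(s+iv)|\le e^{v^2/2}\sqrt{1+s^2}\,\vp(s)$, and this bound decreases in $|s|$. By \eqref{G},
\[
e^{-v^2/2}|G(z)|\le(1+w_1+w_0)\vp(0)+w_1\sqrt{1+a^2}\,\vp(a)+\sqrt{1+b^{-2}}\,\vp(b)<2.08 .
\]
The bounds on $h$ follow from $2.08/0.74<3$ and $2.08\,e^{1/2}/0.187<19$.
\end{pf}

\begin{lemma}\label{real}
The following inequalities hold.
\begin{itemize}
\item[(i)] $h(y)\ge-3.4\,y\vp(y)$ for $y\ge0$.
\item[(ii)] $0<h(y)\le1.1\,\vp(y-b)$ for $y\ge4$.
\item[(iii)] $h(y)\ge0.15\,\vp(y-b)$ for $y\ge4.675$.
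\end{itemize}
\end{lemma}

\begin{pf}
The first two terms of \eqref{G} add up to $\rho(y)\vp(y-b)$, where
\[
\rho(y)=1-1.41(y-1.9)e^{-0.65(y-2.225)} .
\]
The function $\rho$ has its minimum at $y=1.9+1/0.65$ and increases thereafter. The minimum equals $1-(1.41/0.65)e^{-0.78875}>0.014$, and $\rho(4.675)>0.2$.

For $y,t\ge0$ we have $\vp(y+t)\le\vp(y)e^{-t^2/2}$, so
\[
r(y)\ge-y\vp(y)\Big\{w_1e^{-a^2/2}+\int_b^\infty e^{-t^2/2}dt\Big\}\ge-0.25\,y\vp(y).
\]
Thus $G(y)\ge\rho(y)\vp(y-b)-2.5\,y\vp(y)$. Together with $m\ge0.74$, this gives (i).

Let $y\ge4$. Then $2.5\,y\vp(y)/\vp(y-b)=2.5\,ye^{-b(y-b/2)}<0.01$, so that
\[
G(y)\ge(\rho(y)-0.01)\vp(y-b)>0 .
\]
Since $m\le1.26$, this proves (iii) and the first inequality in (ii).

Finally, the integral in $r(y)$ equals $\vp(y+b)-2y\Phi(-y-b)$. It is negative for $y\ge4$, because $\Phi(-x)\ge\vp(x)/(x+1)$ for $x\ge1$. Hence $G(y)\le\vp(y-b)$, while $m(y)\ge\Phi(1.45)>0.92$. This completes (ii).
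\end{pf}

These bounds settle the case in which the means are far apart.

\begin{lemma}\label{tail}
$\Delta(\mu)>0$ for every $\mu\ge6.8$.
\end{lemma}

\begin{pf}
For $y\ge0$ we have $\vp(y-\mu)\le K_\mu(y)\le2\vp(y-\mu)$. Put $C_\mu=e^{-(\mu-b)^2/4}/(2\sqrt\pi)$.

First let $0\le y\le4$. If $h(y)\ge0$, then $F_\mu(y)\ge0$, because $h(y)\le3<2(\mu-y)$. If $h(y)<0$, then $|h(y)|\le3.4\,y\vp(y)<1$. In both cases
\[
F_\mu(y)\ge-6.8\,y(2\mu+1-2y)\vp(y)\vp(y-\mu)\ge-0.85(2\mu+1)^2\vp(y)\vp(y-\mu).
\]
Integrating the last expression over $\R$ gives
\begin{equation}\label{part1}
\int_0^4F_\mu\ge-0.85(2\mu+1)^2e^{-b(2\mu-b)/4}\,C_\mu\ge-0.16\,C_\mu .
\end{equation}
Here we used that $(2\mu+1)^2e^{-b(2\mu-b)/4}$ decreases for $\mu\ge6.8$.

Next let $y\ge4$. By Lemma \ref{real}(ii), $0<h(y)\le0.16$, and so
\[
F_\mu(y)\ge2h(y)(\mu-y-0.08)K_\mu(y).
\]
The product $\vp(y-b)\vp(y-\mu)$ is $C_\mu$ times the density of $(\mu+b)/2+\zeta$, where $\zeta\sim N(0,\frac12)$. Note that $(\mu+b)/2\ge4.675$, and put $\tau=(\mu-b)/2-0.08\ge2.045$. Where $\mu-y-0.08\ge0$, we keep only the range $y\ge(\mu+b)/2$ and apply Lemma \ref{real}(iii). Where $\mu-y-0.08<0$, we apply Lemma \ref{real}(ii). This yields
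\begin{align*}
\frac1{C_\mu}\int_4^\infty F_\mu
&\ge0.3\,E[(\tau-\zeta)_+1_{\{\zeta>0\}}]-4.4\,E(\zeta-\tau)_+\\
&\ge0.3\Big(\frac\tau2-\frac1{2\sqrt\pi}\Big)-4.4\,\frac{e^{-\tau^2}}{2\sqrt\pi}>0.2 .
\end{align*}
Adding \eqref{part1}, we get $\Delta(\mu)>0.04\,C_\mu$.
\end{pf}

For the remaining values of $\mu$ we replace the integral by a finite sum. Let $y_j=0.4j$ for $j\in\mathbb Z$. Let $\eta_0,\dots,\eta_{17}$ be the decimal numbers listed in Table \ref{tab1}, and let $\eta_j=0$ for $j\ge18$. Then
\begin{equation}\label{round}
|h(y_j)-\eta_j|\le10^{-5}\qquad\text{for all }j\ge0 .
\end{equation}
For $j\le17$ this is a direct evaluation of $G/m$, and for $j\ge18$ it follows from Lemma \ref{real}(ii). Define
\begin{equation}\label{T}
T(\mu)=0.4\sum_{j=-17}^{17}\eta_{|j|}\{2(\mu-|y_j|)-\eta_{|j|}\}\vp(\mu-y_j)-0.054\,\mu\vp(\mu).
\end{equation}

\begin{table}[ht]
\centering
\caption{Values at $y_j=0.4j$. The column $\eta_j$ is a definition. The entries for $m$ and $G$ are correct to within one unit in the last place, and those for $T$ and $T'$ to within two units.}\label{tab1}
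\medskip
\begin{tabular}{rrrrrrr}
\toprule
$j$&$y_j$&$m(y_j)$&$10^5G(y_j)$&$10^5\eta_j$&$10^5T(y_j)$&$10^5T'(y_j)$\\
\midrule
0&0.0&1.09143&38247&35043&109&7144\\
1&0.4&1.06669&4656&4365&2584&4618\\
2&0.8&1.01269&$-7914$&$-7815$&3494&$-139$\\
3&1.2&0.96943&$-5119$&$-5281$&2673&$-3463$\\
4&1.6&0.95908&1735&1809&1192&$-3401$\\
5&2.0&0.97236&4453&4579&236&$-1255$\\
6&2.4&0.98712&2558&2592&124&466\\
7&2.8&0.99167&$-76$&$-77$&393&634\\
8&3.2&0.98914&$-828$&$-837$&512&$-74$\\
9&3.6&0.98712&$-50$&$-51$&370&$-535$\\
10&4.0&0.98879&799&808&174&$-355$\\
11&4.4&0.99261&1003&1011&124&108\\
12&4.8&0.99618&736&739&233&381\\
13&5.2&0.99841&389&390&382&312\\
14&5.6&0.99945&159&159&457&52\\
15&6.0&0.99985&52&52&428&$-182$\\
16&6.4&0.99996&14&14&330&$-285$\\
17&6.8&0.99999&3&3&216&$-268$\\
\bottomrule
\end{tabular}
\end{table}

The next lemma rests on a truncated form of the classical Abel--Plana formula, which we derive in the proof. See Trefethen and Weideman (2014) for the accuracy of the trapezoidal rule with analytic integrands.

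\begin{lemma}\label{quad}
$\Delta(\mu)\ge T(\mu)-2.5\times10^{-4}$ for every $\mu\ge0$.
\end{lemma}

\begin{pf}
Write $F=F_\mu$ and $\Sigma=0.4\{\frac12F(0)+\sum_{j\ge1}F(y_j)\}$. By Lemma \ref{strip}, $F$ is holomorphic in a neighbourhood of the half strip $\operatorname{Re}z\ge0$, $0\le\operatorname{Im}z\le1$, and has Gaussian decay in it. Poisson summation applied to $F(|x|)$ gives
\[
\Sigma-\Delta(\mu)=2\sum_{n\ge1}\operatorname{Re}\int_0^\infty F(x)e^{5\pi inx}\,dx .
\]
The calculation below also shows that this series converges absolutely.

Move each path of integration to $0\to i\to i+\infty$. The function $d$ is even and real on $\R$, so $d(it)$ is real. Also $K_\mu(it)=2\vp(\mu)e^{t^2/2}\cos\mu t$. By the first expression in \eqref{F}, $\operatorname{Im}F(it)=-2\mu tK_\mu(it)$. Summing the geometric series in $n$, we find
\begin{equation}\label{AP}
\Sigma-\Delta(\mu)=8\mu\vp(\mu)\int_0^1\frac{te^{t^2/2}\cos\mu t}{e^{5\pi t}-1}\,dt+\mathcal E,
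\qquad|\mathcal E|\le\frac{2}{e^{5\pi}-1}\int_0^\infty|F(x+i)|\,dx .
\end{equation}
Since $e^{t^2/2}\le1+0.65t^2$ on $[0,1]$, the first term on the right is at most
\[
8\mu\vp(\mu)\int_0^\infty\frac{t+0.65t^3}{e^{5\pi t}-1}\,dt
=8\Big(\frac1{150}+\frac{0.65}{9375}\Big)\mu\vp(\mu)\le0.054\,\mu\vp(\mu).
\]
By Lemma \ref{strip} and $E(|Y|-\mu)^2\le1$,
\[
\int_0^\infty|F(x+i)|\,dx\le e^{1/2}E\Big[19^2+38\sqrt{(|Y|-\mu)^2+1}\Big]
\le e^{1/2}(361+38\sqrt2)<684 .
\]
As $e^{5\pi}-1>6.6\times10^6$, we get $|\mathcal E|<2.1\times10^{-4}$.

It remains to replace $h(y_j)$ by $\eta_j$ in
\[
\Sigma=0.4\sum_{j\in\mathbb Z}h(|y_j|)\{2(\mu-|y_j|)-h(|y_j|)\}\vp(\mu-y_j).
\]
We have $|\mu-|y_j||\le|\mu-y_j|$ and $|\eta_j|\le0.351$. By \eqref{round}, the replacement changes $\Sigma$ by at most $10^{-5}\cdot0.4\sum_j\lambda(\mu-y_j)$, where $\lambda(u)=(2|u|+0.71)\vp(u)$. The function $\lambda$ has integral below $2.4$ and total variation below $3$, so $0.4\sum_j\lambda(\mu-y_j)\le2.4+0.4\cdot3<4$. The change is therefore below $0.4\times10^{-4}$, and the lemma follows from \eqref{AP}.
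\end{pf}

\begin{lemma}\label{finite}
$T(\mu)\ge3.9\times10^{-4}$ for $0\le\mu\le6.8$.
\end{lemma}

\begin{pf}
With $u_j=\mu-y_j$, formula \eqref{T} and its derivative are
\begin{equation}\label{pq}
T(\mu)=\sum_{j=-17}^{17}(p_ju_j+q_j)\vp(u_j),\qquad
T'(\mu)=\sum_{j=-17}^{17}\{p_j(1-u_j^2)-q_ju_j\}\vp(u_j),
\end{equation}
where
\[
p_j=0.8\,\eta_{|j|}-0.054\cdot1_{\{j=0\}},\qquad
q_j=-0.4\,\eta_{|j|}^2-1.6\,|y_j|\,\eta_{|j|}1_{\{j<0\}} .
\]
The last two columns of Table \ref{tab1} are values of the finite sums \eqref{pq}.

From the table, $\sum_{j\ge1}|\eta_j|<0.306$, $\sum_{j\ge1}\eta_j^2<0.015$ and $\sum_{j\ge1}y_j|\eta_j|<0.503$. Hence $\sum|p_j|<0.72$ and $\sum|q_j|<0.87$. Fourier inversion gives $|\vp^{(4)}|\le3\vp(0)<1.2$ and $|\vp^{(5)}|\le8/\pi<2.55$. Since $u\vp(u)=-\vp'(u)$,
\[
|T^{(4)}|\le0.72\cdot2.55+0.87\cdot1.2<3 .
\]
On $[y_j,y_{j+1}]$, the cubic that matches $T$ and $T'$ at both end points therefore differs from $T$ by at most $3(0.4)^4/384=2\times10^{-4}$. By its Bernstein representation, each value of this cubic on the interval is a convex combination of
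\[
T(y_j),\quad T(y_j)+\tfrac2{15}T'(y_j),\quad T(y_{j+1})-\tfrac2{15}T'(y_{j+1}),\quad T(y_{j+1}).
\]
Allowing for the stated tolerances, Table \ref{tab1} shows that $T(0)>10^{-3}$, that $T'(0)>0$, and that
\[
T(y_j)-\tfrac2{15}|T'(y_j)|>5.9\times10^{-4},\qquad1\le j\le17 .
\]
The smallest value occurs at $j=6$. So all four numbers exceed $5.9\times10^{-4}$ on each of the $17$ intervals, which proves the lemma.
\end{pf}

\subsection{Admissibility and the main theorem}

The following lemma uses the method of Blyth (1951), with a covariance inequality of the kind used by Eaton (1992).

\begin{lemma}\label{adm}
Let $\Lambda$ be a measure on $\R$ that differs from Lebesgue measure by a finite signed measure. Suppose that $m_\Lambda(y)=\int\vp(y-t)\Lambda(dt)$ is bounded away from zero. Then the posterior mean $\delta_\Lambda$ of $\theta_{(2)}$ under the prior $P=d\xi\,\Lambda(d\mu)$ is admissible among all estimators.
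\end{lemma}

\begin{pf}
Write $\omega=(\xi,\mu)$ for the parameter and $x=(s,y)$ for the observation. The estimand $g(\omega)=(\xi+|\mu|)/\sqrt2$ is $1$-Lipschitz. For $n\ge2$ put
\[
\chi_n(\omega)=\Big(1-\frac{\log(1+|\omega|)}{\log n}\Big)_+ .
\]
These functions increase with $n$. Let $\delta_n$ be the Bayes estimator for the finite prior $\chi_n^2P$. With posterior moments taken under $P$,
\[
r_n:=\int[R(\omega,\delta_\Lambda)-R(\omega,\delta_n)]\chi_n^2\,dP
=\int\frac{\operatorname{Cov}(g,\chi_n^2\mid x)^2}{E(\chi_n^2\mid x)}\,m_\Lambda(y)\,dx .
\]
Let $\omega,\omega'$ be independent draws from the posterior, and let a prime denote evaluation at $\omega'$. The covariance equals $\frac12E[(g-g')(\chi_n-\chi_n')(\chi_n+\chi_n')\mid x]$. By the Cauchy--Schwarz inequality,
\[
r_n\le\int E[\,|\omega-\omega'|^2(\chi_n-\chi_n')^2\mid x]\,m_\Lambda(y)\,dx .
\]
If $|\omega|\le|\omega'|$, then $|\chi_n-\chi_n'|\le|\omega-\omega'|\,1_{\{|\omega|<n\}}/\{(1+|\omega|)\log n\}$. The assumptions on $\Lambda$ imply that $E(|\omega'-x|^4\mid x)$ is bounded in $x$. Given $\omega$, the vector $x-\omega$ is standard normal. By symmetry in $\omega,\omega'$ and Fubini's theorem, there is a constant $C$ such that
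\[
r_n\le\frac{C}{\log^2n}\int_{|\omega|<n}\frac{P(d\omega)}{(1+|\omega|)^2}=O\Big(\frac1{\log n}\Big).
\]
The last step uses $P(|\omega|\le t)=O((1+t)^2)$.

Suppose that $R(\omega,\delta)\le R(\omega,\delta_\Lambda)$ for all $\omega$. Then $(\delta+\delta_\Lambda)/2$ has risk at most $R(\omega,\delta_\Lambda)-\frac14E_\omega(\delta-\delta_\Lambda)^2$. Comparison with $\delta_n$ gives
\[
\tfrac14\int E_\omega(\delta-\delta_\Lambda)^2\,\chi_2^2\,dP\le r_n\longrightarrow0 .
\]
Hence $\delta=\delta_\Lambda$ almost everywhere.
\end{pf}

\begin{theorem}\label{main}
Let $X_i\sim N(\theta_i,\sigma^2)$, $i=1,2$, be independent, with $\sigma$ known. For estimating $\theta_{(2)}$ under squared error loss, the estimator $\delta^*$ in \eqref{est} is admissible and minimax, and
\[
R(\bt,\delta^*)<R(\bt,X_{(2)})\le\sigma^2\qquad\text{for every }\bt\in\R^2 .
\]
\end{theorem}

\begin{pf}
Lemmas \ref{quad} and \ref{finite} give $\Delta(\mu)\ge1.4\times10^{-4}$ on $[0,6.8]$, and Lemma \ref{tail} gives $\Delta(\mu)>0$ on $[6.8,\infty)$. The risk inequalities now follow from \eqref{natrisk} and \eqref{diff}. The estimator $X_{(2)}$ is minimax in this model (Blumenthal and Cohen, 1968a), so $\delta^*$ is minimax too. Since $m\ge0.74$, Lemma \ref{adm} applies with $\Lambda=\Pi$ and shows that $\delta^*$ is admissible.
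\end{pf}

\begin{remark}\rm
We can write $\delta^*=X_{(2)}+(\sigma/\sqrt2)\,h(U/(\sigma\sqrt2))$. Table \ref{tab1} shows that $h(1.2)<h(1.6)$, so lowering the smaller observation can raise the estimate. The next section shows that this feature cannot be avoided.
\end{remark}

\section{Dominance results for monotone estimators}\label{sec3}

In the first theorem the estimators need not be equivariant. The last step of its proof is a differential inequality argument in the manner of Hodges and Lehmann (1951).

\begin{theorem}\label{mono}
Let $X_i\sim N(\theta_i,\sigma^2)$, $i=1,\dots,k$, be independent, with $k\ge2$ and $\sigma$ known. Let $\delta$ be a monotone estimator of $\max_i\theta_i$ under squared error loss, and let $X_{(k)}=\max_iX_i$.
\begin{itemize}
\item[(i)] If $R(\bt,\delta)\le R(\bt,X_{(k)})$ for all $\bt$, then $\delta=X_{(k)}$ almost everywhere.
\item[(ii)] If $k=2$ and $\delta$ is minimax, then $\delta=X_{(2)}$ almost everywhere.
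\end{itemize}
\end{theorem}

\begin{pf}
Take $\sigma=1$. For every $t\in\R$, either hypothesis implies
\begin{equation}\label{two}
\limsup_{M\to\infty}R((t,-M,\dots,-M),\delta)\le1,\qquad
R((t,\dots,t),\delta)\le R((t,\dots,t),X_{(k)}).
\end{equation}
In case (i) we use dominated convergence, and in case (ii) we use \eqref{natrisk}.

Let $\delta_1(x_1)=\inf_{x_2,\dots,x_k}\delta(x_1,\dots,x_k)$. By monotonicity this is the limit of $\delta$ as $x_2,\dots,x_k\to-\infty$. Fatou's lemma and \eqref{two} give $E_t(\delta_1(X_1)-t)^2\le1$ for all $t$. A single normal observation is admissible for its mean (Blyth, 1951), and the loss is strictly convex. Hence $\delta_1(x_1)=x_1$ almost everywhere. The same argument applies to each coordinate, so $D=\delta-X_{(k)}\ge0$ almost everywhere.

Now take $\bt=(t,\dots,t)$ and put $\beta(t)=E_{\bt}D\ge0$. This function is finite by \eqref{two}, and differentiation in the exponential family gives $\beta'(t)=kE_{\bt}[D(\bar X-t)]$. By \eqref{two},
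\[
0\ge2E_{\bt}[D(\bar X-t)]+2E_{\bt}[D(X_{(k)}-\bar X)]+E_{\bt}D^2\ge\frac2k\beta'(t)+\beta(t)^2 .
\]
In particular $\beta$ is nonincreasing. If $\beta(t_0)>0$, then on $(-\infty,t_0]$ the function $1/\beta$ is positive and has derivative at least $k/2$, which is impossible. So $\beta\equiv0$ and $D=0$ almost everywhere.
\end{pf}

\begin{corollary}\label{tri}
In the setting of Theorem \ref{main}, no estimator is simultaneously monotone, minimax and admissible. Any two of these properties can be attained.
\end{corollary}

\begin{pf}
A monotone minimax estimator equals $X_{(2)}$ almost everywhere, and so is dominated by $\delta^*$. The estimator $X_{(2)}$ is monotone and minimax, and $\delta^*$ is minimax and admissible. The posterior mean under the uniform prior is $E\max\{x_1+\sigma Z_1,x_2+\sigma Z_2\}$, with $Z_1,Z_2$ independent standard normal. It is monotone, and it is admissible by Lemma \ref{adm} with $\Lambda$ equal to Lebesgue measure.
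\end{pf}

We now pass to general location families. Let $X_i=\theta_i+Z_i$, $i=1,2$, where $Z_1,Z_2$ are independent with density $f$, and let the loss be $W(\delta-\theta_{(2)})$. We make the following assumptions.
\begin{itemize}
\item[(A1)] The density $f$ is log-concave and has unbounded support.
\item[(A2)] The function $W$ is convex, $W(0)=0$, $W(t)>0$ for $t\ne0$, and $EW(Z_1-c)<\infty$ for every $c$.
\item[(A3)] The function $c\mapsto EW(Z_1-c)$ has a unique minimizer $c_0$. For every $u\ge0$, the function $Q_u(c)=\int W(z-c)f(z-u)f(z)\,dz$ has a unique minimizer $c(u)$.
\end{itemize}
The natural estimator is $X_{(2)}-c_0$. An estimator is equivariant under common shifts and interchange of the observations when it has the form $X_{(2)}-\psi(U)$. The Stein-type estimator of Garg, Patra and Misra (2023) is
\[
\delta_{ST}=X_{(2)}-\min\{c_0,c(U)\}.
\]
The dominance of $\delta_{ST}$ in the next theorem is their result, and we recall its short proof. The new part is the converse.

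\begin{theorem}\label{general}
Assume (A1)--(A3). Some monotone equivariant estimator dominates $X_{(2)}-c_0$ if and only if the set $\{u>0:c(u)<c_0\}$ has positive Lebesgue measure. In that case $\delta_{ST}$ is such an estimator.
\end{theorem}

\begin{pf}
Put $\theta=\theta_{(2)}-\theta_{(1)}$. The pair $(X_{(2)}-\theta_{(2)},U)$ has density
\[
f(z-u+\theta)f(z)+f(z-u)f(z+\theta),\qquad z\in\R,\ u>0 .
\]
By (A1), $U$ has a positive density on $(0,\infty)$ when $\theta=0$.

Suppose that the set has positive measure. By log-concavity, each of the two terms above is smaller than $f(z-u)f(z)$ in the likelihood ratio order. So the conditional law of $X_{(2)}-\theta_{(2)}$ given $U=u$ is stochastically largest at $\theta=0$. As $W$ is convex, the right derivative in $c$ of the conditional risk of $X_{(2)}-c$ is at least its value at $\theta=0$. That value is positive for $c>c(u)$. Hence $\delta_{ST}$ dominates $X_{(2)}-c_0$.

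To see that $\delta_{ST}$ is monotone, note that $x_{(2)}-c(u)$ is the unique minimizer in $\alpha$ of $\int W(\alpha-t)f(x_1-t)f(x_2-t)\,dt$. The normalized weight in this integral increases stochastically with each $x_i$. The same comparison of derivatives shows that the minimizer is nondecreasing in each $x_i$. Thus $\delta_{ST}=\max\{X_{(2)}-c_0,\,X_{(2)}-c(U)\}$ is monotone.

Conversely, suppose that $c(u)\ge c_0$ for almost every $u$. Let $X_{(2)}-\psi(U)$ be monotone, with risk nowhere larger than that of $X_{(2)}-c_0$. Monotonicity in the smaller observation means that $\psi$ is nondecreasing, so it has a limit $\ell\in(-\infty,\infty]$.

Let $\theta\to\infty$. The error of the natural estimator is $\max\{Z_1-\theta,Z_2\}-c_0$, and its loss is at most $W(Z_1-c_0)+W(Z_2-c_0)$. So its risk tends to $EW(Z_2-c_0)$. Fatou's lemma then gives $EW(Z_2-\ell)\le EW(Z_2-c_0)$, where $W(-\infty)=\infty$. By (A3), $\ell=c_0$. Therefore $\psi(u)\le c_0\le c(u)$ for almost every $u$.

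At $\theta=0$ the risk of $X_{(2)}-\psi(U)$ is $2\int_0^\infty Q_u(\psi(u))\,du$. The convex function $Q_u$ is strictly decreasing on $(-\infty,c(u)]$. The risk inequality at $\theta=0$ thus forces $\psi=c_0$ almost everywhere, and the two estimators have the same risk.
\end{pf}

\section{Applications}\label{sec4}

\begin{example}\rm
Suppose that (A1)--(A3) hold and that $f$ and $W$ are both even. Then $c_0=0$ and $c(u)=u/2$ by symmetry. By Theorem \ref{general}, no monotone equivariant estimator dominates $X_{(2)}$. This covers normal, logistic and Laplace populations under squared or absolute error.
\end{example}

\begin{example}\rm
Take independent samples of size $n$ from two members of a location family. Let $\hat\theta_1,\hat\theta_2$ be obtained by applying the same location equivariant estimator to each sample. Assume that $\sqrt n(\hat\theta_i-\theta_i)$ converges in law to $N(0,\sigma^2)$, with $\sigma>0$ known, and that its squares are uniformly integrable. Let $\delta_n^*$ be \eqref{est} computed from $\hat\theta_1,\hat\theta_2$, with $\sigma/\sqrt n$ in place of $\sigma$. The function $h$ is bounded and continuous on $[0,\infty)$. Hence, along any parameter sequence with $\sqrt n\,|\theta_2-\theta_1|\to\sqrt2\,\sigma\mu<\infty$,
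\[
n\big\{E(\max\{\hat\theta_1,\hat\theta_2\}-\theta_{(2)})^2-E(\delta_n^*-\theta_{(2)})^2\big\}
\longrightarrow\tfrac12\sigma^2\Delta(\mu)>0 .
\]
So the plug-in estimator is improved to first order along every such sequence, even when the $\hat\theta_i$ are efficient.
\end{example}

\begin{example}\rm
Table \ref{tab2} compares the two risks in the normal model, using \eqref{natrisk} and the quadrature of Section \ref{sec2}. The gain is modest, and reaches about two per cent near $\mu=0.8$. Since $\delta^*$ is admissible, no estimator can increase the gain at one parameter value without reducing it at another.
\end{example}

\begin{table}[ht]
\centering
\caption{Approximate risks divided by $\sigma^2$, with $\mu=(\theta_{(2)}-\theta_{(1)})/(\sigma\sqrt2)$.}\label{tab2}
\medskip
\begin{tabular}{lcccccccc}
\toprule
$\mu$&0&0.4&0.8&1.2&1.6&2.4&3.2&5.6\\
\midrule
$X_{(2)}$&1.000&0.816&0.808&0.865&0.926&0.987&0.999&1.000\\
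$\delta^*$&0.999&0.803&0.790&0.852&0.920&0.986&0.996&0.998\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec5}

For two independent normal populations with a known common variance and squared error loss, a prior on the difference of the means with three atoms and flat tails yields an admissible minimax estimator of the larger mean. This estimator improves on the larger observation at every parameter value. Every such improvement must give up monotonicity. Under (A1)--(A3), Stein-type truncation succeeds exactly when some monotone equivariant improvement exists. We have not obtained explicit admissible improvements for unknown or unequal variances, for other losses, or for more than two populations.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Berger, R. L. (1989). Uniformly more powerful tests for hypotheses concerning linear inequalities and normal means. \emph{J. Amer. Statist. Assoc.} 84, 192--199.
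\item Blumenthal, S. and Cohen, A. (1968a). Estimation of the larger translation parameter. \emph{Ann. Math. Statist.} 39, 502--516.
\item Blumenthal, S. and Cohen, A. (1968b). Estimation of the larger of two normal means. \emph{J. Amer. Statist. Assoc.} 63, 861--876.
\item Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 22--42.
\item Dhariyal, I. D., Dudewicz, E. J. and Blumenthal, S. (1982). Estimation of the larger mean. \emph{Austral. J. Statist.} 24, 318--331.
\item Eaton, M. L. (1992). A statistical diptych: admissible inferences---recurrence of symmetric Markov chains. \emph{Ann. Statist.} 20, 1147--1179.
\item Garg, N., Patra, L. K. and Misra, N. (2023). On improved estimation of the larger location parameter. arXiv:2309.13878.
\item Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80, 1769--1790.
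\item Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 13--22.
\item Laska, E. M. and Meisner, M. J. (1989). Testing whether an identified treatment is best. \emph{Biometrics} 45, 1139--1151.
\item Nguyen, T. N., Barrett, J. and Jun, K.-S. (2024). HAVER: instance-dependent error bounds for maximum mean estimation and applications to Q-learning and Monte Carlo tree search. arXiv:2411.00405.
\item Shao, P. Y.-S. and Strawderman, W. E. (1994). Improving on the James--Stein positive-part estimator. \emph{Ann. Statist.} 22, 1517--1538.
\item Shao, P. Y.-S. and Strawderman, W. E. (1996). Improving on the MLE of a positive normal mean. \emph{Statist. Sinica} 6, 259--274.
\item Song, K. (2014). Local asymptotic minimax estimation of nonregular parameters with translation-scale equivariant maps. arXiv:1403.2022.
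\item Trefethen, L. N. and Weideman, J. A. C. (2014). The exponentially convergent trapezoidal rule. \emph{SIAM Rev.} 56, 385--458.
\end{list}

\end{document}
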